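# Optimal stopping games for utility maximization under convex and American constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider utility maximization from consumption and terminal wealth when the gains from trade form a predictably convex family of semimartingales and wealth must stay above a floor at all times. In complete markets, El Karoui and Jeanblanc (1998) expressed the inverse marginal value of wealth through an optimal stopping problem. We determine when such a formula survives incompleteness and convex constraints. We assume the Föllmer–Kramkov optional decomposition, strictly increasing and strictly concave utilities, and integrability and growth conditions. The inverse marginal value is then both the least seller's price and the greatest buyer's price of an explicit family of American options, for all utilities and floors, if and only if the gains have an exchange property. This property holds whenever the gains are continuous, in any filtration, and in a Poisson reinsurance model. It can fail with jumps. For frictionless markets with continuous prices and a floor bounded from below, we deduce that indirect utility inherits prudence, and we prove a precautionary saving theorem with portfolio choice.

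*MSC:* 93E20; 91G10; 60G40

*Keywords:* Convex and state constraints; Optimal stopping; Singular control; Incomplete markets; Precautionary saving

## 1. Introduction

An investor who may not borrow against future income, or who has issued a guarantee that can be claimed at any date, faces the problem

$$
\text{maximize } E\Big[\int_0^T U(t,c_t)\,d\kappa_t+U(T,X_T)\Big]\quad\text{subject to}\quad X=x+G-\int c\,d\kappa\ \ge L. \tag{1.1}
$$

Here $G$ ranges over a family $\mathscr X$ of gains from trade, $\kappa$ is a consumption clock, possibly zero, and $L$ is the floor net of income. Let $J(x)$ be the value and $\tilde J(y)=\sup_x[J(x)-xy]$ its conjugate. Then $x^*(y)=-\tilde J'(y)$ is the capital at which the marginal value of wealth equals $y$. In Markov models, the optimal policy and the free boundary are read off from this function.

Let $I$ be the inverse marginal utility, truncated at the floor when $t=T$. For a positive process $Y$, put

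$$
\Pi_t(Y)=\int_0^t I(u,Y_u)\,d\kappa_u+L_t1_{\{t<T\}}+I(T,Y_T)1_{\{t=T\}}. \tag{1.2}
$$

In a complete Itô market, with martingale measure $Q$ and density process $Z^Q$, the dual of (1.1) is a singular control problem (He and Pagès, 1993). The connection between singular control and optimal stopping (Karatzas and Shreve, 1984) then gives

$$
x^*(y)=\sup_\tau E^Q[\Pi_\tau(yZ^Q)]. \tag{1.3}
$$

This is the American option formula of El Karoui and Jeanblanc (1998). It underlies the treatment of American guarantees by El Karoui et al. (2005) and El Karoui and Meziou (2008). Ferrari and Schütz (2026) use it in a model with a stochastic factor, still assuming completeness.

Mnif and Pham (2001) studied (1.1), with $\kappa=0$, for a general predictably convex family. Their dual problem has a regular control as well as a singular one. They describe the optimal wealth when this dual has a solution, and point to the analogy with El Karoui and Jeanblanc in their Remark 5.5. Later work obtained dual solutions in enlarged domains: see Larsen and Žitković (2013) for convex portfolio constraints, and Mostovyi and Sîrbu (2020) for borrowing constraints in incomplete markets. Martingale measures alone do not suffice for attainment (Larsen et al., 2016). None of these papers gives a counterpart of (1.3). The obstacle is that the regular control is chosen to minimize the dual objective, and there is no evident reason why it should also optimize its derivative.

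In this paper, we show that it does so exactly under one condition on the market. For a frictionless market with continuous prices, a nonempty set $\mathscr M$ of equivalent local martingale measures and a floor bounded from below, we obtain, under Assumption 2.1,

$$
x^*(y)=\inf_{Q\in\mathscr M}\ \sup_{Q'\in\mathscr M}\ \sup_\tau\ E^{Q'}[\Pi_\tau(yZ^Q)]. \tag{1.4}
$$

No singular control or finitely additive measure appears, and dual attainment is not assumed. To our knowledge, (1.4) is new even for the problem of Kramkov and Schachermayer (1999), without consumption or income. Karatzas et al. (1991) characterized the optimal deflator by the property that the associated claim can be financed. Formula (1.4) says that *every* martingale measure gives an upper bound on $x^*(y)$.

Our main result, Theorem 5.1, allows convex constraints and adds a matching family of lower bounds. Under the standing assumptions of Section 2, the resulting formula holds for all utilities and floors if and only if $\mathscr X$ has an *exchange property*. This property holds in the constrained portfolio, labor income, large investor and reinsurance models of Mnif and Pham. When it fails, no formula that is monotone in $I$ and $L$ can represent $x^*$. As an application, Corollary 5.2 extends the precautionary saving theorem of Leland (1968), Sibley (1975) and Kimball (1990) to investors who trade continuous assets without friction under a borrowing constraint.

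Two ideas in the proof have earlier sources. Stopping a continuous wealth process at zero is the device used by Delbaen and Schachermayer (1996) for the variance-optimal martingale measure. The exchange property abstracts it, in the spirit of the exchange axioms of Murota (2003). We avoid dual attainment by the theorem of Brøndsted and Rockafellar (1965), which yields an integrable multiplier after a uniformly small change of the constraint.

Section 2 states the problem and the exchange property, and Section 3 treats examples. Section 4 contains the existence results that we need. The optimal stopping formulation and its consequences are stated in Section 5 and proved in Section 6.

## 2. The optimization problem

We work on $(\Omega,\mathscr F,P)$ with a filtration $\mathbb F=(\mathscr F_t)_{0\le t\le T}$ satisfying the usual conditions, where $T<\infty$ and $\mathscr F_0$ is trivial. Processes are constant after $T$, and localizing sequences are taken to be eventually infinite, almost surely. We write $V^\tau$ for the process $V$ stopped at $\tau$, and $\mathscr I$ for the nondecreasing càdlàg adapted processes null at zero.

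Let $\mathscr X$ be a family of semimartingales, null at zero and locally bounded from below, with $0\in\mathscr X$ and $\mathscr X-\mathscr I=\mathscr X$. We assume that it is predictably convex:

$$
\int\zeta\,dG+\int(1-\zeta)\,dG'\in\mathscr X
$$

for all $G,G'\in\mathscr X$ and all predictable $\zeta$ with values in $[0,1]$.

Let $\mathscr P$ be the set of $Q\sim P$ for which some predictable $A\in\mathscr I$ makes $G-A$ a local $Q$-supermartingale for every $G\in\mathscr X$. The least such process is the upper variation $A(Q)$. The following condition is in force throughout.

**(H)** The set $\mathscr P$ is nonempty. If $V$ is càdlàg, adapted and locally bounded from below, and $V-A(Q)$ is a local $Q$-supermartingale for all $Q\in\mathscr P$, then $V-V_0\in\mathscr X$.

This is the optional decomposition of Föllmer and Kramkov (1997, Theorem 3.1). It holds if $\mathscr P\ne\emptyset$ and $\mathscr X=\mathscr X_0-\mathscr I$, where $\mathscr X_0\ni0$ is predictably convex and closed in the semimartingale topology along sequences uniformly bounded from below.

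Fix a bounded continuous clock $\kappa\in\mathscr I$, and define a finite measure on the optional $\sigma$-field by

$$
m(f)=E\Big[\int_0^Tf_t\,d\kappa_t+f_T\Big].
$$

A *plan* is a pair $(X,c)$, with $c$ optional, $\kappa$-integrable and nonnegative on $[0,T)$, such that

$$
X=X_0+G-\int c\,d\kappa\quad\text{for some }G\in\mathscr X,\qquad c_T=X_T.
$$

Thus terminal wealth is counted as consumption at $T$. Relations between consumption processes are understood $m$-a.e.

The *data* $(L,U)$ consist of the following.

- The floor $L$ is càdlàg, adapted and locally bounded from below.
- The utility $U(t,\omega,\cdot):[b_t(\omega),\infty)\to[-\infty,\infty)$ is continuous, strictly increasing and strictly concave. It is finite on $(b_t,\infty)$, and $U(t,z)/z\to0$ as $z\to\infty$.
- The subsistence level $b$ is optional, with $b\ge0$ on $[0,T)$ and $b_T=L_T$. The process $U(\cdot,b+z)$ is optional for each $z\ge0$.

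For $y>0$, let $I(t,y)$ be the maximizer of $U(t,z)-yz$ over $z\ge b_t$. We usually omit the time variable. The set $\mathscr A(x)$ of admissible plans is defined by $X_0=x$, $X\ge L$ and $c\ge b$. We put

$$
J(x)=\sup_{(X,c)\in\mathscr A(x)}m(U(c)),\qquad \tilde J(y)=\sup_{x\in\mathbb R}\,[J(x)-xy].
$$

**Assumption 2.1.** (i) Some $\mathscr A(x)$ is nonempty, and $U(b+1)\in L^1(m)$.

(ii) For each $x$, the family $\{U^+(c):(X,c)\in\mathscr A(x)\}$ is uniformly integrable under $m$. Moreover, $J(x)/x\to0$ as $x\to\infty$.

By (i) and the boundedness of $\kappa$, we have $J(x)>-\infty$ for large $x$.

**Remark 2.1.** Given (i), condition (ii) holds if $U$ is dominated by an $m$-integrable process. It also holds if $L$ is bounded from below and some $Q\in\mathscr P$ with bounded $A(Q)$ satisfies $m(\tilde U^+(yZ^Q))<\infty$ for all $y>0$, where $\tilde U(y)=\sup_z[U(z)-yz]$. Indeed, $U^+(c)\le\tilde U^+(yZ^Q)+yZ^Qc^+$ and $m(Z^Qc^+)\le x+\text{const}$, and $y$ can be taken arbitrarily small.

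**Remark 2.2.** A numéraire is absorbed by discounting. A cumulative income $H$ is absorbed by replacing $L$ with $L-H$ and $U(T,z)$ with $U(T,z+H_T)$. With $\kappa=0$ we obtain the problem of Mnif and Pham (2001), except that we exclude satiation.

**Definition 2.1.** The family $\mathscr X$ has the *exchange property* (E), for the clock $\kappa$, if the following holds. For any plans $(X,c)$ and $(X',c')$ with $X_0<X_0'$, there are plans $(X^\uparrow,c^\uparrow)$ and $(X^\downarrow,c^\downarrow)$ such that

$$
\begin{gathered}
X^\uparrow_0=X'_0,\qquad X^\uparrow\ge X,\qquad c^\uparrow\ge c,\\
X^\downarrow_0=X_0,\qquad X^\downarrow\ge X\wedge X',\qquad c^\downarrow\ge c\wedge c',\\
c^\uparrow+c^\downarrow\ge c+c'.
\end{gathered} \tag{2.1}
$$

In words, two investors can swap their initial capitals without reducing total consumption. The one who receives capital never loses. The one who gives it up loses only where she was ahead, and by no more than her lead.

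## 3. Examples

If $\mathscr X=\mathscr X_0-\mathscr I$, it suffices to check (E) for two plans with gains $G,G'\in\mathscr X_0$. Indeed, undoing the disposal raises $X$ and $X'$, which only strengthens (2.1).

### 3.1. Continuous gains

Suppose that the elements of $\mathscr X_0$ are continuous. The filtration, the floor and the income may have jumps. Let $\Delta$ be the process

$$
X_0'-X_0+G'-G-\int(c'-c)^+d\kappa
$$

stopped at its first zero $\sigma$. Put $\gamma_t=(c'_t-c_t)^+1_{\{t<\sigma\}}$ for $t<T$, and $\gamma_T=\Delta_T$. Then

$$
0\le\Delta\le(X'-X)^+,\qquad 0\le\gamma\le(c'-c)^+. \tag{3.1}
$$

Set

$$
(X^\uparrow,c^\uparrow)=(X+\Delta,c+\gamma),\qquad (X^\downarrow,c^\downarrow)=(X'-\Delta,c'-\gamma). \tag{3.2}
$$

The corresponding gains $G+(G'-G)^\sigma$ and $G'-(G'-G)^\sigma$ belong to $\mathscr X$ by predictable convexity. Hence (E) holds. This covers all incomplete markets with continuous prices, as well as the models of Sections 3.2–3.4 of Mnif and Pham (2001).

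### 3.2. Reinsurance model

In Section 3.5 of that paper, $\mathscr X_0$ consists of the processes $\int\theta\,(\beta\,dt-a\,dN)$. Here $N$ is a Poisson process, $a>0$, $\beta\ge0$, and $\theta$ is predictable with values in $[0,1]$. Given plans with retentions $\theta$ and $\theta'$, solve the Lipschitz equation

$$
d\Delta=\eta\,(\beta\,dt-a\,dN)-(c'-c)^+d\kappa,\qquad \eta=\min(\theta'-\theta,\ \Delta_-^+/a),
$$

from $\Delta_0=X_0'-X_0$. The solution cannot jump below zero. Stop it at its first zero $\sigma$, and set $\eta=0$ afterwards.

We have $\eta\le\theta'-\theta$ before $\sigma$, with equality at every claim that occurs before $\sigma$. Thus $X'-X-\Delta$ is nondecreasing on $[0,\sigma)$, and (3.1) holds. The retentions $\theta+\eta$ and $\theta'-\eta$ lie between $\theta$ and $\theta'$. So (3.2) again proves (E).

### 3.3. A market without the exchange property

Let $\kappa=0$. Let $S$ vanish on $[0,T)$ and take the values $-1,1,2$ at $T$, each with positive probability. Trading is unconstrained, in the natural filtration. Take $X=0$ and $X'=1-S$, so that $X_T'=(2,0,-1)$.

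Suppose that (2.1) holds. Taking expectations under an equivalent martingale measure shows that nothing is disposed of and that $X^\uparrow_T+X^\downarrow_T=X'_T$. Hence $0\le X_T^\uparrow\le(2,0,0)$. But $X_T^\uparrow=1+\theta S_T$ cannot vanish at both $S_T=1$ and $S_T=2$. Kramkov and Sîrbu (2006, Example 4) found a related failure of monotonicity of optimal wealth.

## 4. Existence and uniqueness

The arguments in this section are of a standard kind; compare Föllmer and Kramkov (1997) and Mnif and Pham (2001). We give them because we need to perturb the constraint by arbitrary bounded optional processes.

A *strategy* is a triple $s=(x,G,c)$ with $x\in\mathbb R$, $G\in\mathscr X$, and $c\ge b$ optional and $\kappa$-integrable. Here $c_T$ is chosen freely. The *surplus* of $s$ is

$$
R^s_t=x+G_t-\int_0^tc\,d\kappa-L_t1_{\{t<T\}}-c_T1_{\{t=T\}}.
$$

If $R^s\ge0$, raising $c_T$ by $R_T^s$ gives a plan in $\mathscr A(x)$. Let $\nu$ be the measure $\nu(f)=E[\int_0^Tf_t\,dt+f_T]$ on the optional $\sigma$-field. We call $s$ *feasible for* $e\in L^\infty(\nu)$ if $R^s+e\ge0$ $\nu$-a.e. By right-continuity, this implies $R^s\ge-\|e\|_\infty$ on $[0,T]$.

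**Lemma 4.1.** *Let $(x_n,G^n,c^n)$ be feasible for $e^n$, where $x_n\to x$, $\|e^n\|_\infty\le K$ and $e^n\to e$ $\nu$-a.e. Then there is a strategy $(x,G,c)$, feasible for $e$, such that $c$ is an $m$-a.e. limit of elements of $\operatorname{conv}(c^n,c^{n+1},\dots)$. Under Assumption 2.1,*

$$
m(U(c))\ge\liminf_n m(U(c^n)).
$$

**Proof.** The processes $V^n=x_n+G^n$ dominate $L-K$. By Lemma A1.1 of Delbaen and Schachermayer (1994), any sequence of nonnegative functions on a finite measure space has forward convex combinations that converge a.e. in $[0,\infty]$. We may therefore assume that $c^n\to c$ $m$-a.e. and that $V^n\to V^\infty$ $\nu$-a.e. Then $V^n_t\to V_t^\infty$ a.s. for all $t$ in a set $\Theta$ of full Lebesgue measure containing $0$ and $T$.

Fix $Q\in\mathscr P$, and a localizing sequence $(\rho_k)$ such that $L^-$ and $A(Q)$ are bounded on each $[0,\rho_k]$. For a process $W$, put

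$$
N^k(W)=W1_{[0,\rho_k)}-(L^-_{\rho_k}+K)1_{[\rho_k,T]}-A(Q)^{\rho_k}.
$$

The process $N^k(V^n)$ is obtained from the $Q$-supermartingale $(V^n-A(Q))^{\rho_k}$ by a downward jump at $\rho_k$. So it is a $Q$-supermartingale, bounded from below uniformly in $n$. By Fatou's lemma, $N^k(V^\infty)$ is a $Q$-supermartingale indexed by $\Theta$.

Take right limits along a countable dense subset of $\Theta$. The regularization theorem gives a càdlàg adapted $V\ge L-K$, independent of $Q$, for which each $N^k(V)$ is a $Q$-supermartingale. Moreover $V_0\le x$, $V_T=V_T^\infty$, and $V_t=V_t^\infty$ a.s. for all but countably many $t\in\Theta$.

As $j\to\infty$, the processes $N^j(V)^{\rho_k}$ are uniformly bounded from below and converge to $(V-A(Q))^{\rho_k}$. This limit is therefore a $Q$-supermartingale. By (H), $G=V-V_0$ belongs to $\mathscr X$. Fatou's lemma for $\int c^n d\kappa$ shows that $(x,G,c)$ is a strategy feasible for $e$.

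The last assertion follows from concavity and Fatou's lemma, since the $U^+(c^n)$ are uniformly integrable by Assumption 2.1(ii). □

For fixed $y>0$, define

$$
\Phi(e)=\sup\{m(U(c))-yx:\ (x,G,c)\text{ is feasible for }e\},\qquad e\in L^\infty(\nu).
$$

**Proposition 4.1.** *Let Assumption 2.1 hold.*

(1) *The function $J$ is concave, nondecreasing and upper semicontinuous. The supremum defining it is attained wherever it is finite.*

(2) *For $y>0$, the function $J(x)-xy$ has a unique maximizer $x^*(y)$, and $\tilde J'(y)=-x^*(y)$. If $J(x)$ is finite, then*

$$
J'(x+)\le y\iff x^*(y)\le x. \tag{4.1}
$$

(3) *The function $\Phi$ is finite, concave and weak\* upper semicontinuous. The supremum defining it is attained.*

**Proof.** Part (1) follows from the convexity of $\mathscr X$ and Lemma 4.1 with $e^n=0$.

In (2), a maximizer exists because $J=-\infty$ below $L_0$ and $J(x)/x\to0$. By strict concavity, two maximizers would have the same optimal consumption, hence the same value of $J$. Since $y>0$, they coincide. The other claims follow from the concavity of $J$.

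For (3), note that $\Phi$ is concave and nondecreasing, $\Phi(0)=\tilde J(y)$, and $\Phi(e+a)=\Phi(e)+ya$ for constants $a$. So $\Phi$ is finite. If $\|e\|_\infty\le K$, a feasible strategy has value at most $J(x+K)-yx$. Nearly optimal strategies therefore have bounded initial capitals. Lemma 4.1 gives attainment, and shows that the convex sets $\{\Phi\ge a\}$ are closed under bounded a.e. convergence. By the Krein–Šmulian theorem, they are weak\* closed. □

## 5. Optimal stopping formulation

Let $\mathscr S$ be the set of pairs $(G,Z)$, where $G\in\mathscr X$ and $Z$ is a strictly positive local martingale with $Z_0=1$, such that

$$
Z\Delta\text{ is a supermartingale whenever }\Delta=a+G'-G\ge0,\quad a\in\mathbb R,\ G'\in\mathscr X. \tag{5.1}
$$

Thus $G$ has the largest drift at the prices $Z$. The set $\mathscr S$ does not depend on $(L,U)$.

Recall the payoff $\Pi$ from (1.2), and put $\Pi^\infty=L+\int b\,d\kappa$. For $y>0$ and $(G,Z)\in\mathscr S$, let $\mathscr T_y(G,Z)$ be the set of stopping times $\tau\le T$ satisfying two transversality conditions.

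**(T1)** The process $Z^\tau$ is a martingale, and $G-\Pi(yZ)$ is bounded from below on $[0,\tau]$.

**(T2)** We have $E[Z_\tau(G'_\tau-G_\tau)]\in[-\infty,0]$ for every $G'\in\mathscr X$ such that $G'-\Pi^\infty$ is bounded from below on $[0,\tau]$.

The least seller's price and the greatest buyer's price of the American options $\Pi(yZ)$ are

$$
\begin{aligned}
v_s(y)&=\inf\{x:\ x+G\ge\Pi(yZ)\text{ on }[0,T]\text{ for some }(G,Z)\in\mathscr S\},\\
v_b(y)&=\sup\{x:\ x+G_\tau\le\Pi_\tau(yZ)\text{ for some }(G,Z)\in\mathscr S,\ \tau\in\mathscr T_y(G,Z)\}.
\end{aligned}
$$

**Theorem 5.1.** *Under (H), the following statements are equivalent.*

(1) *The family $\mathscr X$ has the exchange property.*

(2) *For all data satisfying Assumption 2.1 and all $y>0$,*

$$
-\tilde J'(y)=v_s(y)=v_b(y). \tag{5.2}
$$

(3) *If two sets of data satisfy Assumption 2.1, with $L^1\le L^2$ and $I^1\le I^2$, then $x_1^*(y)\le x_2^*(y)$ for all $y>0$.*

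*Suppose that these statements hold and that the data satisfy Assumption 2.1. Then for all $y,\varepsilon>0$ there are $x\in\mathbb R$, $(G,Z)\in\mathscr S$ and $\tau\in\mathscr T_y(G,Z)$ with*

$$
x+G\ge\Pi(yZ)-\varepsilon\ \text{ on }[0,T],\qquad x+G_\tau\le\Pi_\tau(yZ)+\varepsilon, \tag{5.3}
$$

*and any such choice satisfies $|x-x^*(y)|\le\varepsilon$.*

Ordinary duality uses trial strategies and trial deflators to bound the value $J$. The last assertion uses them to bound the inverse of $J'$, with an error no larger than the hedging error.

**Remark 5.1.** In a Brownian filtration, let $dS=\mu\,dt+\sigma\,dW$ and $G^\theta=\int\theta\,dS+\int h(\theta)\,dt$. Suppose that $\theta$ takes values in a closed convex set $K\ni0$, and that $h$ is continuous and concave with $h(0)=0$. Write $Z=\mathscr E(-\int\phi\,dW)$. By Itô's formula, $(G^\theta,Z)\in\mathscr S$ exactly when

$$
\theta_t\in\arg\max_{k\in K}\{k\cdot(\mu_t-\sigma_t\phi_t)+h(k)\},\qquad dt\otimes dP\text{-a.e.}
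$$

For necessity, test (5.1) with stopped constant portfolios from a countable dense subset of $K$. The portfolio constraints therefore enter (5.2) through a pointwise maximization.

In the rest of this section, $S$ is a continuous semimartingale whose set $\mathscr M$ of equivalent local martingale measures is nonempty, and $\mathscr X=\{\int\theta\,dS\}-\mathscr I$. Both (H) and (E) then hold.

**Corollary 5.1.** *Let Assumption 2.1 hold and let $L$ be bounded from below. Then (1.4) holds for every $y>0$.*

Call the investor *prudent* if $I(t,\cdot)$ is convex. For a differentiable utility, this means that marginal utility is convex.

**Corollary 5.2.** *Under the assumptions of Corollary 5.1, suppose that the investor is prudent.*

(1) *The marginal value $J'(\cdot+)$ is convex on the interior of the domain of $J$.*

(2) *Let $\mathbb G\supset\mathbb F$ be a filtration satisfying the usual conditions, with $\mathscr G_0$ trivial, in which all $\mathbb F$-martingales remain martingales. Let $H$ be bounded, càdlàg and $\mathbb G$-adapted, with $E[H_t|\mathscr F_T]=0$ for all $t$. Let $J_H$ be the value function in $\mathbb G$ with the additional cumulative income $H$, and suppose that this problem also satisfies Assumption 2.1. Then*

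$$
J_H'(x+)\ge J'(x+)
$$

*wherever $J_H(x)$ and $J(x)$ are finite.*

For example, bounded independent income risk of mean zero raises the marginal value of wealth, however the investor adjusts her portfolio.

The construction of Section 3.1 also shows that, for smooth utilities, the one-sided derivatives above are ordinary derivatives in the interior of the domain.

**Proposition 5.1.** *In the same market, let Assumption 2.1 hold and let $U(t,\cdot)$ be differentiable on $(b_t,\infty)$. Then $J$ is continuously differentiable on the interior of its domain.*

**Remark 5.2.** With jumps, a bounded random endowment can destroy this differentiability (Larsen et al., 2020). Remark 6.2(1) in the arXiv version of that paper suggests that the example carries over to a Brownian model. Proposition 5.1 rules this out for continuous prices, as far as the derivative in the initial capital is concerned.

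## 6. Proof of Theorem 5.1 and its consequences

In Lemmas 6.1–6.4, the data satisfy Assumption 2.1 and $y>0$ is fixed. The first two lemmas do not use (E).

**Lemma 6.1.** *For every $\varepsilon>0$ there are a strategy $(\hat x,\hat G,\hat c)$, with surplus $\hat R$ and $U(\hat c)\in L^1(m)$, and a process $\lambda\in L^1_+(\nu)$ with $\nu(\lambda)=y$, such that*

$$
\hat R\ge-\varepsilon,\qquad \lambda=0\quad\nu\text{-a.e. on }\{\hat R>\varepsilon\}. \tag{6.1}
$$

*Moreover, if $s=(\hat x,G,c)$ is a strategy with $R^s$ bounded from below and $m(U(c))>-\infty$, then*

$$
m(U(c)-U(\hat c))+\nu(\lambda(R^s-\hat R))\le0. \tag{6.2}
$$

**Proof.** On $L^1(\nu)$ define the lower semicontinuous convex function $F(\lambda)=\sup_e[\Phi(e)-\nu(\lambda e)]$. By Proposition 4.1(3) and the Fenchel–Moreau theorem,

$$
\Phi(e)=\inf_\lambda\,[F(\lambda)+\nu(\lambda e)].
$$

In particular, $F$ is proper and bounded from below.

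By Brøndsted and Rockafellar (1965), a proper lower semicontinuous convex function on a Banach space that is bounded from below has subgradients of arbitrarily small norm. Choose $\lambda$ and $-e\in\partial F(\lambda)$ with $\|e\|_\infty\le\varepsilon$. Then $\lambda$ attains the above infimum for this $e$, so that

$$
\Phi(e')\le\Phi(e)+\nu(\lambda(e'-e)),\qquad e'\in L^\infty(\nu).
$$

Monotonicity of $\Phi$ gives $\lambda\ge0$. Adding constants to $e$ gives $\nu(\lambda)=y$.

A strategy $s=(x,G,c)$ with surplus bounded from below is feasible for $e'=-(R^s\wedge n)$. If its expected utility is finite, letting $n\to\infty$ yields

$$
m(U(c))-yx+\nu(\lambda(R^s+e))\le\Phi(e). \tag{6.3}
$$

Let $(\hat x,\hat G,\hat c)$ attain $\Phi(e)$. For this strategy, (6.3) gives $\lambda(\hat R+e)=0$ $\nu$-a.e. This proves (6.1) and turns (6.3) into (6.2). □

**Lemma 6.2.** *There are $Z$ and $\tau$, with $(\hat G,Z)\in\mathscr S$ and $\tau\in\mathscr T_y(\hat G,Z)$, such that (5.3) holds for $x=\hat x$ and $G=\hat G$.*

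**Proof.** Let $Y$ be the càdlàg supermartingale

$$
Y_t=E\Big[\int_t^T\lambda_u\,du+\lambda_T\,\Big|\,\mathscr F_t\Big].
$$

Then $Y_0=y$, $Y_T=\lambda_T$, and $Y+\int\lambda\,du$ is a martingale.

*Step 1: consumption.* Apply (6.2) with $G=\hat G$ and $c=\hat c+\gamma\ge b$, where $\gamma$ is bounded and optional. By Fubini's theorem and optional projection,

$$
m\big(U(\hat c+\gamma)-U(\hat c)-Y\gamma\big)\le0.
$$

For rational $r$, take $\gamma=r1_B$, where $B$ is the set on which $\hat c+r\ge b$ and $U(\hat c+r)-U(\hat c)>Yr$. We obtain $m(B)=0$. Hence $\hat c$ maximizes $U(z)-Yz$, $m$-a.e.

Since $U$ is strictly increasing, $Y_T>0$. The paths of the supermartingale $Y$ are therefore bounded away from zero, and $\hat c=I(Y)$.

*Step 2: gains.* Define

$$
Z=\frac Yy\exp\Big(\int\frac{\lambda_u}{Y_u}\,du\Big).
$$

This is a strictly positive local martingale with $Z_0=1$ and $yZ\ge Y$.

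Let $\Delta=a+G'-\hat G\ge0$ with $G'\in\mathscr X$. Take $t\le t'$ and a set $B\in\mathscr F_t$ on which $\Delta_t$ is bounded. The process $D=1_B(\Delta^{t'}-\Delta^t)$ is bounded from below, and $\hat G+D\in\mathscr X$ by predictable convexity. By (6.2), $\nu(\lambda D)\le0$, that is,

$$
E\Big[1_B\Big(Y_{t'}\Delta_{t'}+\int_t^{t'}\lambda_u\Delta_u\,du-Y_t\Delta_t\Big)\Big]\le0.
$$

Consequently,

$$
Y\Delta+\int\lambda\Delta\,du\quad\text{is a supermartingale.} \tag{6.4}
$$

By the product rule, $Z\Delta$ is a local supermartingale. Being nonnegative, it is a supermartingale. Thus $(\hat G,Z)\in\mathscr S$. Since $I(yZ)\le I(Y)=\hat c$, we also have

$$
\hat x+\hat G-\Pi(yZ)\ge\hat R\ge-\varepsilon.
$$

*Step 3: stopping.* Put $\tau=\inf\{t:\hat R_t\le\varepsilon\}$. Since $\lambda_T>0$, (6.1) gives $\hat R_T\le\varepsilon$. Hence $\tau\le T$ and $\hat R_\tau\le\varepsilon$.

By (6.1), $\lambda$ vanishes a.e. on $[0,\tau)$. Therefore $yZ^\tau=Y^\tau$ is a martingale, and

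$$
\hat x+\hat G_\tau-\Pi_\tau(yZ)=\hat R_\tau\le\varepsilon.
$$

This proves (5.3) and (T1).

*Step 4: condition (T2).* Let $G'\in\mathscr X$, with $G'-\Pi^\infty$ bounded from below on $[0,\tau]$. Consider the strategy with capital $\hat x$, gain $\hat G+(G'-\hat G)^\tau$, and consumption

$$
c^n=\hat c\wedge(b+n)\ \text{ on }[0,\tau],\qquad c^n=\hat c\ \text{ on }(\tau,T].
$$

Its surplus $R^n$ is bounded from below on $[0,\tau]$, because $\kappa$ is bounded. On $[\tau,T]$, the difference $R^n-\hat R$ is constant, so $R^n\ge R^n_\tau-2\varepsilon$. Also $U(c^n)\ge U(\hat c)\wedge U(b+1)$. We may thus apply (6.2), which gives

$$
yE[Z_\tau(R^n_\tau-\hat R_\tau)]\le m(U(\hat c)-U(c^n)).
$$

The right-hand side tends to zero by dominated convergence. Since $R^n_\tau-\hat R_\tau\ge G'_\tau-\hat G_\tau$, condition (T2) follows. □

In the next two lemmas, $x^*=x^*(y)$ and $(X^*,c^*)$ is an optimal plan in $\mathscr A(x^*)$.

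**Lemma 6.3.** *If (E) holds, then $x^*\le v_s(y)$.*

**Proof.** Suppose that $(G,Z)\in\mathscr S$ and $x+G\ge\Pi(yZ)$, with $x<x^*$. Let $(X,c)$ be the plan with capital $x$, gain $G$ and consumption $I(yZ)$ on $[0,T)$. It is admissible, and $c\ge I(yZ)$ on $[0,T]$.

Apply (E) to $(X,c)$ and $(X^*,c^*)$. Then $(X^\downarrow,c^\downarrow)\in\mathscr A(x)$. On $\{c^\downarrow<c^*\}$, (2.1) gives

$$
I(yZ)\le c\le c^\downarrow<c^*,\qquad c^*-c^\downarrow\le c^\uparrow-c.
$$

The function $z\mapsto U(z)-yZz$ decreases to the right of $I(yZ)$. Hence

$$
U(c^\downarrow)\ge U(c^*)-yZ(c^\uparrow-c) \tag{6.5}
$$

on this set. Off this set, (6.5) follows from monotonicity.

Put $\Gamma=\int(c^\uparrow-c)\,d\kappa$ and $\Delta=X^\uparrow-X+\Gamma$. Then $\Delta=x^*-x+G^\uparrow-G\ge0$, where $G^\uparrow$ is the gain of $(X^\uparrow,c^\uparrow)$. By (5.1),

$$
Z(X^\uparrow-X)+\int Z\,d\Gamma=Z\Delta-\int\Gamma\,dZ
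$$

is a nonnegative local supermartingale. It follows that $m(Z(c^\uparrow-c))\le x^*-x$. Together with (6.5), this gives $J(x)-xy\ge J(x^*)-x^*y$, contrary to the uniqueness of $x^*$. □

**Lemma 6.4.** *If (E) holds, then $v_b(y)\le x^*$.*

**Proof.** Suppose that $\tau\in\mathscr T_y(G,Z)$ and $x+G_\tau\le\Pi_\tau(yZ)$, with $x>x^*$. Let $(X,c)$ be the plan with capital $x$ and gain $G$ that consumes $I(yZ)$ on $[0,\tau)$ and nothing on $[\tau,T)$. It is well defined by (T1), although it need not be admissible. We have $c\le I(yZ)$ on $[0,\tau]$, and $X_\tau\le L_\tau\le X^*_\tau$ on $\{\tau<T\}$.

Apply (E) to $(X^*,c^*)$ and $(X,c)$, in this order. Then $(X^\uparrow,c^\uparrow)\in\mathscr A(x)$. Put $g=(c-c^\downarrow)^+1_{[0,\tau]}$. By (2.1), $c^\uparrow\ge c^*+g$, and $c^*+g\le c\le I(yZ)$ on $\{g>0\}$. Therefore

$$
U(c^\uparrow)\ge U(c^*)+yZg. \tag{6.6}
$$

Let $G^\downarrow$ be the gain of $(X^\downarrow,c^\downarrow)$. On $[0,\tau]$,

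$$
x^*+G^\downarrow-\Pi^\infty\ \ge\ X^\downarrow-L\ \ge\ \min\big(0,\ x+G-\Pi(yZ)\big).
$$

By (T1) this is bounded from below, so (T2) applies to $G^\downarrow$. Since $X^\downarrow_\tau\ge X_\tau$ on $\{\tau<T\}$,

$$
\begin{aligned}
x-x^*&=X_\tau-X^\downarrow_\tau+\int_0^\tau(c-c^\downarrow)\,d\kappa+G^\downarrow_\tau-G_\tau\\
&\le\int_0^Tg\,d\kappa+g_T+G^\downarrow_\tau-G_\tau.
\end{aligned}
$$

Multiply by $Z_\tau$ and take expectations. This gives $x-x^*\le m(Zg)$. Now (6.6) yields $J(x)-xy\ge J(x^*)-x^*y$, again a contradiction. □

**Lemma 6.5.** *Statement (3) of Theorem 5.1 implies (E).*

**Proof.** Let $(X,c)$ and $(X',c')$ be plans with initial capitals $x_1<x_2$. Set

$$
(L^1,b^1)=(X\wedge X',\,c\wedge c'),\qquad (L^2,b^2)=(X,c),\qquad \delta=(c'-c)^+.
$$

Write $\mathscr A_i$ for the admissible plans associated with $(L^i,b^i)$, and put $\chi=1_{\{\delta>0\}}$. Define

$$
K_i=\{u\in L^2(m):\ 0\le u\le\chi,\ \ b^i+u\delta\le\tilde c\ \text{ for some }(\tilde X,\tilde c)\in\mathscr A_i(x_i)\}.
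$$

These sets are convex, solid and contain zero. By Lemma 4.1 they are closed in $L^2(m)$, hence weakly compact. Since $b^1+b^2+\delta=c+c'$, it suffices to show that $\chi\in K_1+K_2$.

Suppose not. By separation, there is $p\in L^2(m)$, vanishing on $\{\delta=0\}$, such that

$$
m(p)>h_1+h_2,\qquad h_i=\sup_{u\in K_i}m(pu). \tag{6.7}
$$

By solidity, we may replace $p$ with $p^+$. For $\eta>0$ and $z\ge0$, set

$$
U^i(b^i+z)=p\min(z/\delta,1)+\eta(1-e^{-z}),
$$

where the first term is zero on $\{\delta=0\}$. Since $0\le U^i\le p+\eta$, both sets of data satisfy Assumption 2.1. Moreover $L^1\le L^2$ and $I^2-I^1=b^2-b^1\ge0$.

Both value functions are finite and continuous on $[x_1,\infty)$. By (3) and (4.1), $J_1'(\cdot+)\le J_2'(\cdot+)$ there. Integrating, we obtain

$$
J_1(x_2)+J_2(x_1)\le J_1(x_1)+J_2(x_2).
$$

The two given plans show that $J_1(x_2)\ge m(p)$ and $J_2(x_1)\ge0$. The definition of $K_i$ gives $J_i(x_i)\le h_i+\eta\,m(1)$. For small $\eta$, this contradicts (6.7). □

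**Proof of Theorem 5.1.** Assume (1). Lemma 6.2 provides a solution of (5.3) for every $\varepsilon>0$. For any such solution, Lemmas 6.3 and 6.4 give

$$
x-\varepsilon\le v_b(y)\le x^*(y)\le v_s(y)\le x+\varepsilon.
$$

This proves (2) and the last assertion. Statement (2) implies (3), because $\Pi$ is nondecreasing in $(L,I)$ and $\mathscr S$ does not depend on the data. Finally, (3) implies (1) by Lemma 6.5. □

**Proof of Corollary 5.1.** By Kramkov (1996), the least capital needed to dominate a càdlàg adapted process $f$ that is bounded from below is

$$
\pi(f)=\sup_{Q'\in\mathscr M}\sup_\tau E^{Q'}[f_\tau].
$$

We have $(G,Z^Q)\in\mathscr S$ for all $G\in\mathscr X$ and $Q\in\mathscr M$. Hence $x^*(y)\le\pi(\Pi(yZ^Q))$.

For the reverse inequality, take $\hat x,\hat G,\lambda,Y$ from Lemmas 6.1 and 6.2. Theorem 5.1 gives $\hat x\le x^*(y)+\varepsilon$. Fix the density process $Z^0$ of an element of $\mathscr M$, and define

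$$
y\tilde Z=Y+Z^0\int\frac{\lambda_u}{Z^0_u}\,du.
$$

Applying (6.4) to constants plus or minus stopped components of $S$ shows that $YS+\int\lambda S\,du$ is a local martingale. By the product rule, $\tilde Z$ and $\tilde ZS$ are local martingales. Furthermore, $yE[\tilde Z_T]=\nu(\lambda)=y$. So $\tilde Z$ is the density process of an element of $\mathscr M$.

Since $y\tilde Z\ge Y$, we have $\hat x+\varepsilon+\hat G\ge\Pi(y\tilde Z)$. Therefore $\pi(\Pi(y\tilde Z))\le x^*(y)+2\varepsilon$. □

**Proof of Corollary 5.2.** (1) The set $\{(y,yZ^Q):y>0,\ Q\in\mathscr M\}$ is convex, and so is the map $Y\mapsto\pi(\Pi(Y))$. By (1.4), $x^*$ is convex. By (4.1), so is

$$
J'(x+)=\inf\{y>0:x^*(y)\le x\}.
$$

(2) Every element of $\mathscr M$ extends, with the same density, to a local martingale measure in $\mathbb G$. Thus Corollary 5.1 applies in $\mathbb G$, with payoff $\Pi-H$.

Let $Z$ be the density process of any equivalent local martingale measure in $\mathbb G$. Since $S$ is continuous and $\mathbb F$-adapted, $\bar Z_t=E[Z_T|\mathscr F_t]$ is the density process of an element of $\mathscr M$. The hypothesis on $\mathbb G$ means that $\mathscr G_t$ and $\mathscr F_T$ are conditionally independent given $\mathscr F_t$ (Brémaud and Yor, 1978). Approximating from the right, we get

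$$
E[Z_\rho|\mathscr F_T]=\bar Z_\rho,\qquad E[H_\rho|\mathscr F_T]=0
$$

for every $\mathbb F$-stopping time $\rho\le T$. Change time by the inverse of $\kappa$ in the consumption integral, and apply Jensen's inequality. For every $\mathbb F$-stopping time $\tau\le T$, this gives

$$
E[\Pi_\tau(yZ)-H_\tau\,|\,\mathscr F_T]\ge\Pi_\tau(y\bar Z).
$$

The superhedging price of $\Pi(yZ)-H$ in $\mathbb G$ is therefore at least $\pi(\Pi(y\bar Z))\ge x^*(y)$. Taking the infimum over $Z$ gives $x_H^*(y)\ge x^*(y)$, and (4.1) concludes the proof. □

**Proof of Proposition 5.1.** Let $x$ be interior to the domain of $J$, and choose $x_1<x$ with $J(x_1)$ finite. Take optimal plans $(X^1,c^1)\in\mathscr A(x_1)$ and $(X,c)\in\mathscr A(x)$, without disposal. Construct $\Delta$ and $\gamma$ from them as in Section 3.1.

Stochastic integrals form a vector space. By (3.1), the plan $(X+r\Delta,c+r\gamma)$ is thus admissible for $|r|\le1$. Hence

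$$
J\big(x+r(x-x_1)\big)\ge f(r):=m(U(c+r\gamma)),
$$

with equality at $r=0$. Since $c-\gamma\ge c\wedge c^1$, the function $f$ is finite on $[-1,1]$. On $\{\gamma>0\}$ we have $c>b$, so $f$ is differentiable at zero by concavity and dominated convergence.

A concave function that is touched from below by a differentiable function is differentiable at the point of contact. So $J$ is differentiable at $x$. Continuity of $J'$ follows from concavity. □
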